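# A GLOBAL RATE FOR A TRUST REGION METHOD ON ANALYTIC PARABOLIC BOUNDARY CONTROL PROBLEMS WITH NONDEGENERATE ENDPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected trust region–CG method of Kelley and Sachs, with its acceptance test scaled by the reduced gradient, for nonconvex parabolic boundary control problems with pointwise bounds. We assume that the nonlinearity and the bounds are analytic and that the cluster points of the iteration are strictly complementary at the initial and the final time. We prove that only $O(\epsilon^{-1}|\log\epsilon|^\nu)$ iterates fail to be $\epsilon$-stationary, where $\nu$ and the constant depend on the problem and the sequence. The general theory gives $O(\epsilon^{-2})$. For cubic regularization the exponent drops from $3/2$ to $1/2$ under the same assumptions. No second order condition is used, and the control may meet the bounds tangentially.

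**Key words.** Trust region methods, optimal control, iteration complexity, quantitative Sard theorem

**AMS subject classifications.** 49K20, 49M15, 65K10, 90C26, 90C60

## 1. Introduction

In this paper we remove the definiteness hypothesis from the global convergence theorem of Kelley and Sachs [11, Theorem 3.4]. For analytic data, under a condition at $t=0$ and $t=T$, we also give a rate that is better than the worst case for smooth functions.

The problem in [11] is to minimize

$$f(u)=\frac12\int_0^1(y(T,x)-z(x))^2\,dx+\frac\alpha2\int_0^Tu(t)^2\,dt \tag{1.1}$$

over $\mathcal U=\{u\in L^\infty[0,T]\mid a\le u\le b\}$, where $\alpha>0$, $a\le b$ are bounded functions, and

$$y_t=y_{xx},\quad y(0,\cdot)=y_0,\quad y_x(t,0)=0,\quad y_x(t,1)=g(y(t,1))+u(t). \tag{1.2}$$

Throughout, $y_0,z\in C[0,1]$, $g\in C^2(\mathbb R)$, and $g',g''$ are bounded. The $L^2$ gradient is $\nabla f(u)=\alpha u+d(\cdot,1)$, where

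$$-d_t=d_{xx},\quad d(T,\cdot)=y(T,\cdot)-z,\quad d_x(t,0)=0,\quad d_x(t,1)=g'(y(t,1))d(t,1). \tag{1.3}$$

Let $\mathcal P$ be the pointwise projection onto $\mathcal U$. Progress of a sequence $\{u_k\}$ is measured by

$$F(u)=u-\mathcal P(u-\nabla f(u)),\qquad \sigma(u)=\|F(u)\|_2,\qquad \mathcal N(\epsilon)=\#\{k\mid\sigma(u_k)>\epsilon\}.$$

The theorem in [11] states that $\sigma(u_k)\to0$ if the reduced Hessian is uniformly definite on $\mathcal U$. Other trust region methods in Hilbert space converge without such a hypothesis [18], [8], and need $O(\epsilon^{-2})$ iterations [2]. Regularization methods of order $p$ need $O(\epsilon^{-(p+1)/p})$ iterations [13], [5]. These exponents are optimal for the usual smoothness classes in high dimension [4]. For a fixed function, $O$ can be replaced by $o$ [9].

Smaller exponents are known for definable functions of finitely many variables [10]. In function space the standard tool is the Łojasiewicz–Simon inequality [16], which is available for some control problems without bounds [15]. We know of no published inequality of this kind for (1.1)–(1.2). The obstacle is the continuum of constraints, since active arcs can appear, merge, and vanish arbitrarily close to a stationary point.

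Our main result, Theorem 3.10, assumes that $g$, $a$, $b$ are analytic, that $a<b$, and that the cluster points satisfy the endpoint condition (3.7). It lowers each of the exponents above by one:

$$\mathcal N(\epsilon)=O(\epsilon^{-1}|\log\epsilon|^\nu)\ \text{ for the trust region method},\qquad \mathcal N(\epsilon)=O(\epsilon^{-1/p}|\log\epsilon|^\nu)\ \text{ for order }p.$$

The trust region method is that of [11], apart from one scaling factor in (2.1). The reason for the gain is Theorem 3.9: near such a cluster point, the values of $f$ at $\epsilon$-stationary controls fit into $O(|\log\epsilon|^\nu)$ intervals of length $\epsilon$.

In finite dimensions, covering theorems of this type are due to Yomdin [20]. We reach that setting in two stages. First we bound the number of junction points, uniformly over a family of perturbed stationary points. With a linear boundary condition the adjoint is analytic in time and junctions can be studied with the identity theorem, as in [19], where a condition at $t=T$ like ours appears. (For $\alpha=0$, switching points can accumulate at $T$ [6].) With nonlinear $g$ the kinks of the control feed back into the adjoint, so we use a weighted estimate in the spirit of Carleman [3] instead.

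Second, we make the junction times variables by rescaling time, as in switching time optimization [12]. We obtain analytic dependence on them from the implicit function theorem, as in [1], and carry out a Lyapunov–Schmidt reduction, as in [16]. The essential point is that the estimates stay uniform when junction points collide.

We use the notation

$$u(\lambda)=\mathcal P(u-\lambda\nabla f(u)),\qquad \mathcal K_0(u)=-\alpha^{-1}d(\cdot,1),\qquad \mathcal K(u)=\mathcal P(\mathcal K_0(u))=u(1/\alpha).$$

The active set $\mathcal A(u)$ consists of the times at which $u=a$ and $\nabla f(u)\ge0$, or $u=b$ and $\nabla f(u)\le0$. Multiplication by the characteristic function of a set $S$ is written $\mathcal P_S$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Algorithms

Functions and derivatives are evaluated exactly, and the iterations stop only if $\sigma(u)=0$.

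### 2.1. The Trust Region Algorithm

Given $u\in\mathcal U$, choose a measurable $\mathcal A\subset\mathcal A(u)$, for instance the approximate active set of [11]. With $\mathcal I=[0,T]\setminus\mathcal A$, put

$$\nabla_{\mathcal I}f=\mathcal P_{\mathcal I}\nabla f(u),\qquad \mathcal R=\mathcal P_{\mathcal A}+\mathcal P_{\mathcal I}\nabla^2f(u)\mathcal P_{\mathcal I}.$$

Apply Steihaug's CG iteration [17] to the model $(\nabla_{\mathcal I}f,s)+\frac12(s,\mathcal Rs)$ on $\|s\|_2\le\Delta$. We use no preconditioner, a forcing term less than one, and between one and $kmax$ steps. The result $s$ gives the trial point $u_t=\mathcal P(u+s)$ and

$$ared=f(u_t)-f(u),\qquad pred=(\nabla f(u),u_t-u)+\tfrac12(u_t-u,\mathcal R(u_t-u)).$$

Set $\rho=ared/pred$ if $pred<0$, and $\rho=0$ otherwise. The sufficient decrease test is

$$ared\le-\mu_0\,\sigma(u)\,\|u-u(\hat\lambda)\|_2,\qquad \hat\lambda=\min\bigl(\Delta/\|\nabla_{\mathcal I}f\|_2,\,1\bigr). \tag{2.1}$$

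In [11] the denominator is $\|\nabla f(u)\|_2$. We use the gradient that is passed to CG, so that $u_t=u(\hat\lambda)$ for small $\Delta$.

The parameters satisfy $0<\mu_0<\mu_1\le\mu_2<\mu_3<1$, $\ \mu_4,\omega_1,\omega_3\in(0,1)$, and $\omega_2>1$. The initial radius lies in $(0,\Delta_{max}]$.

**ALGORITHM 2.1.** `trmin`

1. Choose $\mathcal A$ and the forcing term. Set $rflag=0$.
2. Compute $u_t$ and $\rho$.
3. Carry out the first case that applies.
   - (a) If $\rho<\mu_1$ or (2.1) fails, set $\Delta=\omega_1\Delta$ and $rflag=1$, and return to 2.
   - (b) If $\rho\ge\mu_3$, $rflag=0$, and $\Delta<\Delta_{max}$, set $\Delta=\min(\omega_2\Delta,\Delta_{max})$ and return to 2.
   - (c) Accept $u_t$. If $\rho<\mu_2$, set $\Delta=\omega_1\Delta$ for the next iteration.
4. Find the least $j\ge0$ with $f(u_t(\omega_3^j/\alpha))-f(u_t)<-\mu_4\,ared$. The next iterate is $u_t(\omega_3^j/\alpha)$.

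### 2.2. Regularization Algorithms

The following is a simple form of the methods in [13], [5], for smooth $g$. Fix an integer $p\ge2$ and an initial $M>0$. Cubic regularization is the case $p=2$.

**ALGORITHM 2.2.** `regmin`

1. Let $m_u(v)$ be the Taylor polynomial of $f$ of degree $p$ at $u$, plus $M\|v-u\|_2^{p+1}$.
2. Find $v\in\mathcal U$ with $m_u(v)<f(u)$ and $\|v-\mathcal P(v-\nabla m_u(v))\|_2\le\|v-u\|_2^p$.
3. If $f(v)\le f(u)-\frac M2\|v-u\|_2^{p+1}$, the next iterate is $v$. Otherwise double $M$ and return to 1.

## 3. Convergence Results

From now on $y$ and $d$ denote the traces at $x=1$, and $w=g(y)+u$. The Neumann heat kernel at that boundary point is

$$\kappa(\zeta)=\sum_{j\in\mathbb Z}e^{-j^2\pi^2\zeta}=(\pi\zeta)^{-1/2}\sum_{j\in\mathbb Z}e^{-j^2/\zeta},\qquad \operatorname{Re}\zeta>0.$$

It is holomorphic. Since $\operatorname{Re}(1/\zeta)\ge1/(2T)$ when $|\zeta-T|\le T$, the two series give

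$$|\kappa(\zeta)|\le C(\operatorname{Re}\zeta)^{-1/2}\ \text{ if }\operatorname{Re}\zeta\le3T,\qquad |\kappa(\zeta)|\le C|\zeta|^{-1/2}\ \text{ if }|\zeta-T|\le T. \tag{3.1}$$

Define

$$Vw(t)=\int_0^t\kappa(t-\tau)w(\tau)\,d\tau,\qquad Hw(t)=\int_0^T\kappa(2T-t-\tau)w(\tau)\,d\tau.$$

The Green's function representation turns (1.1)–(1.3) into

$$y=h+Vw,\qquad d=e+Hw+V^*(g'(y)d), \tag{3.2}$$

$$f(u)=\text{const}+(e+\tfrac12Hw,w)+\tfrac\alpha2\|u\|_2^2. \tag{3.3}$$

Here $h$ and $e$ are traces of a forward and a backward solution of the homogeneous Neumann problem, determined by $y_0$ and $z$. They are continuous on $[0,T]$ and holomorphic in $0<\operatorname{Re}t<T$. The operator $H$ is positive semidefinite.

### 3.1. Global Convergence

This subsection does not use analyticity.

**LEMMA 3.1.** *The following hold uniformly for $\|u\|_\infty\le\|a\|_\infty+\|b\|_\infty+1$.*

1. *The functions $y,d$ lie in a compact subset of $C[0,T]$. Their derivatives with respect to $u$ are bounded from $L^2$ to $L^4$ and from $L^4$ to $L^\infty$.*
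2. *There are $n$ and $\gamma>0$ such that $\nabla^2f(u)+\gamma Q\ge\frac\alpha2I$, where $Q$ is the $L^2$ projection onto the space $\Pi_n$ of polynomials of degree less than $n$.*
3. *If $g\in C^\infty$, each derivative $D^jf(u)$ is a bounded $j$-linear form on $L^2$.*

*Proof.* The kernels of $V,V^*,H$ are bounded by $C|t-\tau|^{-1/2}$. These operators are therefore compact on $L^2$, map $L^2$ to $L^r$ for every $r<\infty$, and map $L^4$ to $L^\infty$.

With a suitable exponential weight, $V$ has arbitrarily small norm on every $L^r$, $r\le\infty$, and likewise $V^*$. Hence (3.2) has a unique solution, which is uniformly bounded, and the Volterra resolvents below are uniformly bounded on every $L^r$. The kernels depend continuously on $t$ in $L^1$, which gives equicontinuity.

With $W=(I-g'(y)V)^{-1}$, differentiation of (3.2) yields

$$Dy=VW=(I-Vg'(y))^{-1}V,\qquad Dd=W^*\bigl(H+V^*(g''(y)d)V\bigr)W.$$

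This proves part 1. It also shows that

$$(v,\nabla^2f(u)v)\ge\alpha\|v\|_2^2-C\|Vv\|_2^2\ge\bigl(\alpha-C\|V(I-Q)\|^2\bigr)\|v\|_2^2-C\|Qv\|_2^2 .$$

Part 2 follows because $\|V(I-Q)\|\to0$ as $n\to\infty$.

For $j\ge2$, $(I-Vg'(y))D^jy$ is $V$ applied to a sum of products of bounded functions and lower derivatives of $y$. By induction and Hölder's inequality, $D^jy$ is bounded from $(L^2)^j$ to every $L^r$ with $r<\infty$. Part 3 now follows from (3.3). □

We will use three elementary facts about the projection, for $u\in\mathcal U$ and $\lambda>0$. Pointwise, $|u-u(\lambda)|$ is nondecreasing in $\lambda$ and $|u-u(\lambda)|/\lambda$ is nonincreasing. Also

$$(\nabla f(u),u-u(\lambda))\ge\|u-u(\lambda)\|_2^2/\lambda. \tag{3.4}$$

**THEOREM 3.2.** *Algorithm `trmin` is well defined, and its iterates satisfy*

$$f(u_j)-f(u_k)\ge c\,\min(\sigma(u_j),\sigma(u_k))^\beta\quad\text{for all }j<k \tag{3.5}$$

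*with $\beta=2$ and $c$ independent of $u_0$. If $g\in C^\infty$, the same is true of `regmin` with $\beta=(p+1)/p$. Every sequence in $\mathcal U$ that satisfies (3.5) has*

$$\mathcal N(\epsilon)\le1+C\epsilon^{-\beta}, \tag{3.6}$$

*and hence $\sigma(u_k)\to0$.*

*Proof.* Let $L\ge1$ bound $\|\nabla^2f\|$ on $\mathcal U$, so that $\|\mathcal R\|\le L$. Since $\mathcal A\subset\mathcal A(u)$, we have $u(\lambda)=\mathcal P(u-\lambda\nabla_{\mathcal I}f)$. In particular $\sigma(u)\le\|\nabla_{\mathcal I}f\|_2\le C$.

Suppose that $\lambda=\Delta/\|\nabla_{\mathcal I}f\|_2\le\lambda_0=(1-\mu_3)/(2L)$. The first CG step either finds nonpositive curvature or has length at least $\|\nabla_{\mathcal I}f\|_2/L>\Delta$. In both cases $u_t=u(\lambda)$. Put $S=\|u_t-u\|_2\ge\lambda\sigma(u)$. By (3.4),

$$\max(ared,pred)\le-(1/\lambda-L/2)S^2\le-\max(\mu_0,\tfrac12)S^2/\lambda,\qquad |ared-pred|\le LS^2.$$

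Hence (2.1) holds and $\rho\ge1-2L\lambda\ge\mu_3$.

It follows that step 3 ends after finitely many trials. If the accepted trial has $\lambda\le\lambda_0$, then either $\Delta=\Delta_{max}$ or the preceding trial was rejected. The accepted radius is therefore at least $\min(\Delta_{max},\omega_1\lambda_0\|\nabla_{\mathcal I}f\|_2)$. Thus $\hat\lambda\ge c$, and (2.1) gives $ared\le-c\,\sigma(u)^2$.

By (3.4), step 4 ends at the latest when $\omega_3^j/\alpha\le1/L$, and then

$$f(u_{k+1})-f(u_k)\le(1-\mu_4)\,ared\le-c\,\sigma(u_k)^2 .$$

This implies (3.5).

In `regmin`, a point $v$ as in step 2 exists. Indeed, gradient projection on $m_u$ with a small fixed step, started at $u$, strictly reduces $m_u$, stays away from $u$ thereafter, and drives the residual to zero. By part 3 of Lemma 3.1 and Taylor's theorem, step 3 succeeds once $M$ exceeds a fixed constant. So $M$ stays bounded and $\|\nabla f(v)-\nabla m_u(v)\|_2\le C\|v-u\|_2^p$. Therefore $\sigma(v)\le C\|v-u\|_2^p$ and $f(u_k)-f(u_{k+1})\ge c\,\sigma(u_{k+1})^{(p+1)/p}$, which implies (3.5).

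Finally, (3.6) holds because $f$ is bounded on $\mathcal U$. □

With the denominator of [11] in (2.1), the same proof gives $\hat\lambda\ge c\,\sigma(u)$ and (3.5) with $\beta=3$. So the conclusion of [11, Theorem 3.4] needs no definiteness for that version either.

### 3.2. Junction Points

The following assumption is in force for the rest of the paper.

**ASSUMPTION 3.1.** *The function $g$ is real analytic. The bounds $a,b$ are continuous on $[0,T]$ and real analytic on $(0,T)$, and $a<b$ on $[0,T]$.*

A stationary point $u^*$ satisfies the *endpoint condition* if

$$\mathcal K_0(u^*)(t)\notin\{a(t),b(t)\}\quad\text{for }t=0\text{ and }t=T. \tag{3.7}$$

This is strict complementarity at two instants. Nothing is assumed at interior times.

We call $(v,q)\in\mathcal U\times\Pi_n$ a *tilted pair* if $\|q\|_\infty\le1$ and

$$v=\mathcal P(\mathcal K_0(v)+q).$$

Its *junction points* are the zeros of $\mathcal K_0(v)+q-a$ and of $b-\mathcal K_0(v)-q$.

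**LEMMA 3.3.**

1. *If $u\in\mathcal U$ and $\sigma(u)$ is sufficiently small, there is a tilted pair with $\|v-u\|_2+\|q\|_\infty\le C\sigma(u)$.*
2. *If $u^*$ is stationary, every tilted pair satisfies $\|v-u^*\|_\infty\le C(\|v-u^*\|_2+\|q\|_\infty)$.*
3. *For a tilted pair, $y,d\in C^1(0,T)$. On each compact subinterval of $(0,T)$, $v$ and $\nabla f(v)$ are Lipschitz, with a constant independent of the pair.*

*Proof.* By Lemma 3.1, $\tilde f(v)=f(v)+\frac\gamma2\|Q(v-u)\|_2^2$ is strongly convex on $\mathcal U$. Its minimizer $v$ satisfies the equation of a tilted pair with $q=-\gamma Q(v-u)/\alpha$. Adding the variational inequalities for $v$ and for the projection $u-F(u)$ gives

$$\bigl(\nabla\tilde f(u)-\nabla\tilde f(v)-F(u),\ u-v-F(u)\bigr)\le0.$$

Hence $\frac\alpha2\|u-v\|_2^2\le C\sigma(u)\|u-v\|_2$, which proves part 1.

For part 2, apply part 1 of Lemma 3.1 twice to the inequality $|v-u^*|\le|\mathcal K_0(v)-\mathcal K_0(u^*)|+|q|$.

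For part 3 we use the Hardy–Littlewood theorem [14, §3.1]. Away from its initial point, the Riemann–Liouville integral of order $1/2$ maps $L^\infty$ boundedly to $C^{1/2}$, and $C^\lambda$ boundedly to $C^{\lambda+1/2}$ for $0<\lambda<1$, $\lambda\ne1/2$. The function $\kappa(t)-(\pi t)^{-1/2}$, extended by zero to $t\le0$, is smooth, and $h$, $e$, $Hw$ are smooth on $(0,T)$. Since $\mathcal P$ preserves local Hölder and Lipschitz bounds, (3.2) gives local bounds for $y,d$ successively in $C^{0.4}$, $C^{0.9}$, and $C^{1.4}$. □

We next set up the weighted estimate. Let $J=(t_0-R,t_0+R)\subset(0,T)$, and let $D$ be the open disc with diameter $J$. Take distinct real nodes $t_1,\dots,t_m$ with $|t_i-t_0|\le R/(2m)$, and put

$$\Omega_j(t)=\prod_{i\le j}\frac{t-t_i}{R},\qquad 0\le j\le m.$$

Then $|\Omega_j|\le2$ on $\overline D$ and $|\Omega_j|\ge1/2$ on $\partial D$. For a function $x$ on $J$ define

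$$N_j(x)=\inf\Bigl\{\sup_D|\phi|+2\sup_J|\psi|\ \Bigm|\ x=\phi+\Omega_j\psi\text{ at every point of }J\Bigr\},$$

where $\phi$ is holomorphic in $D$ and $\psi$ is Borel measurable. This quantity is subadditive and dominates $\sup_J|x|$. Let $V_J$ and $V_J^*$ be $V$ and $V^*$ with integration restricted to $J$.

**LEMMA 3.4.**

1. *If $x$ vanishes at $t_1,\dots,t_j$, then $|x|\le2N_j(x)|\Omega_j|$ on $J$.*
2. *If $N_{j-1}(x)<r$, some holomorphic $\phi$ with $\sup_D|\phi|<r$ agrees with $x$ at $t_1,\dots,t_j$.*
3. *$N_j(V_Jx)+N_j(V_J^*x)\le CR^{1/4}N_j(x)$, where $C$ depends only on $T$.*

*Proof.* In part 1, any representing $\phi$ vanishes at the nodes, so $|\phi/\Omega_j|\le2\sup_D|\phi|$ by the maximum principle. In part 2, write $x=\phi_0+\Omega_{j-1}\psi$ and take $\phi=\phi_0+\psi(t_j)\Omega_{j-1}$.

For part 3 it suffices, by reflection, to treat $V_J$. Let $x=\phi+\Omega\psi$ with $\Omega=\Omega_j$. Integration along the segment from $t_0-R$ to $t$ extends $V_J\phi$ holomorphically to $D$. By (3.1), the extension is bounded by $CR^{1/2}\sup_D|\phi|$.

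Let $\mathcal C$ be the circle $|\zeta-T|=T$. By (3.1) the singularity of $\kappa$ at $0$ is integrable, and Cauchy's formula gives, for real $\xi$ with $0<|\xi|\le T$,

$$\frac1{2\pi i}\oint_{\mathcal C}\frac{\kappa(\zeta)}{\zeta-\xi}\,d\zeta=\begin{cases}\kappa(\xi),&\xi>0,\\0,&\xi<0.\end{cases}$$

On $\mathcal C$ we have $|\zeta-\xi|^2=\xi^2+(1-\xi/T)|\zeta|^2\ge\xi^2$. Taking $\xi=t_i-\tau$ shows that

$$|\Omega(\tau)|\le|\Omega(\tau+\zeta)|\qquad(\tau\in J,\ \zeta\in\mathcal C). \tag{3.8}$$

For $t\in D$ define

$$\Phi(t)=\frac1{2\pi i}\int_J\oint_{\mathcal C}\frac{\kappa(\zeta)\Omega(\tau)\psi(\tau)}{\tau+\zeta-t}\,d\zeta\,d\tau,\qquad \psi_1(t)=\frac1{2\pi i}\int_J\oint_{\mathcal C}\frac{\Omega(\tau)}{\Omega(\tau+\zeta)}\frac{\kappa(\zeta)\psi(\tau)}{\tau+\zeta-t}\,d\zeta\,d\tau .$$

From $|Z|\ge|\operatorname{Re}Z|^{3/4}|\operatorname{Im}Z|^{1/4}$ we get

$$\int_J\oint_{\mathcal C}\frac{|\kappa(\zeta)|}{|\tau+\zeta-t|}\,|d\zeta|\,d\tau\le CR^{1/4}\oint_{\mathcal C}|\zeta|^{-1/2}|\operatorname{Im}(\zeta-t)|^{-1/4}|d\zeta|\le CR^{1/4}.$$

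The last step uses Hölder's inequality with exponents $3/2$ and $3$. It is uniform in $t$ because horizontal lines of height at most $T/2$ meet $\mathcal C$ transversally. With (3.8), this bounds $\Phi$ and $\psi_1$ on $D$ by $CR^{1/4}\sup_J|\psi|$.

On $J$ we have $\Phi=V_J(\Omega\psi)$. Moreover $\phi_1=\Phi-\Omega\psi_1$ is a polynomial in $t$, because $(\Omega(\tau+\zeta)-\Omega(t))/(\tau+\zeta-t)$ is one. The representation $V_J(\Omega\psi)=\phi_1+\Omega\psi_1$ proves part 3. □

The constant in part 3 does not depend on the number of nodes. As a result, many nearby junction points force the switching function to be small on a fixed interval.

**LEMMA 3.5.** *Let $u^*$ be stationary, $t_0\in(0,T)$, and $\mathcal K_0(u^*)(t_0)=a(t_0)$. There are $R,\delta,C>0$ with the following property. If $(v,q)$ is a tilted pair with $\|v-u^*\|_\infty+\|q\|_\infty\le\delta$, and $s=\mathcal K_0(v)+q-a$ has $m\ge2$ distinct zeros within $R/(2m)$ of $t_0$, then*

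$$|s(t)|\le C2^{-m}\quad\text{for }|t-t_0|\le R/4.$$

*The corresponding statement holds for the upper bound.*

*Proof.* Let $c_1,c_2$ be the values at $t_0$ of the traces $y,d$ belonging to $u^*$. Choose $r\in(0,1]$ so that $g$ is holomorphic near the closed disc of radius $r$ about $c_1$. For small $R$ and $\delta$, $a$ is holomorphic near $\overline D$, and $v=a+s_+$ on $J$, where $s_+=\max(s,0)$. On $J$, (3.2) then reads

$$y=Y+V_J(g(y)+a+s_+),\qquad d=E+V_J^*(g'(y)d),\qquad s=q-a-d/\alpha, \tag{3.9}$$

where

$$Y(t)=h(t)+\int_0^{t_0-R}\kappa(t-\tau)w\,d\tau,\qquad E(t)=e(t)+Hw(t)+\int_{t_0+R}^T\kappa(\tau-t)g'(y)d\,d\tau .$$

Both $Y$ and $E$ are holomorphic in $D$. As $R\to0$ they tend to $y(t_0)$ and $d(t_0)$, uniformly on $D$ and in $v$. Indeed, by (3.1) the integrals over $|\tau-t_0|\le\lambda$ are $O(\lambda^{1/2})$, and elsewhere the kernels converge uniformly. So for all small $R$ and $\delta$,

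$$\sup_D|Y-c_1|\le r/2,\qquad \sup_D|E-c_2|\le r/2 .$$

Use the given zeros as nodes. We prove by induction on $j$ that

$$N_j(y-c_1)<r,\qquad N_j(d-c_2)<r. \tag{3.10}$$

All constants below are independent of $R$, $j$, $m$, and the pair. For $j=0$ and small $R$, (3.10) follows from (3.9) and part 3 of Lemma 3.4.

Assume (3.10) for $j-1$. By part 2 of Lemma 3.4 there are holomorphic $\phi_1,\phi_2$ with $\sup_D|\phi_i-c_i|<r$ that interpolate $y,d$ at $t_1,\dots,t_j$. Let $A$ be the least number such that

$$|y-\phi_1|\le A|\Omega_j|,\qquad |d-\phi_2|\le A|\Omega_j|\quad\text{on }J.$$

It is finite because $y,d$ are $C^1$ and the nodes are distinct.

Compare $g(y)$, $g'(y)d$, and $s$ with the holomorphic functions $g(\phi_1)$, $g'(\phi_1)\phi_2$, and $q-a-\phi_2/\alpha$. This shows that each of the three has $N_j\le C(1+A)$. Since $s$ vanishes at the nodes, part 1 of Lemma 3.4 gives

$$0\le s_+\le|s|\le C(1+A)|\Omega_j|, \tag{3.11}$$

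so $N_j(s_+)\le C(1+A)$ as well. By (3.9) and part 3 of Lemma 3.4,

$$N_j(y-Y),\ N_j(d-E)\le C_1R^{1/4}(1+A). \tag{3.12}$$

Now apply part 1 of Lemma 3.4 to $y-\phi_1=(y-Y)+(Y-\phi_1)$, and likewise to $d-\phi_2$. We obtain $A\le2C_1R^{1/4}(1+A)+4$. Fix $R$ so that $C_1R^{1/4}<r/20$. Then $A\le9$, and (3.12) gives (3.10) for $j$.

For $j=m$, (3.11) yields $|s|\le C|\Omega_m|$, and $|\Omega_m|\le2^{-m}$ for $|t-t_0|\le R/4$. For the upper bound use $s=b-\mathcal K_0(v)-q$ and $v=b-s_+$. □

**THEOREM 3.6.** *Let Assumption 3.1 hold, and let $u^*$ be a stationary point satisfying (3.7). There are $m$ and $t_*>0$ such that every tilted pair sufficiently close to $(u^*,0)$ in $L^\infty$ has at most $m$ junction points, all in $[2t_*,T-2t_*]$.*

*Proof.* The existence of $t_*$ follows from (3.7) and continuity. Suppose that there is no bound $m$. Then there are tilted pairs converging to $(u^*,0)$ for which the number of junction points with one bound, say $a$, tends to infinity.

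By compactness, some $t_0\in(0,T)$ has the property that the number of these points in each of its neighborhoods is unbounded along every tail of the sequence. The function $s^*=\mathcal K_0(u^*)-a$ vanishes at $t_0$. Passing to the limit in Lemma 3.5 gives $|s^*|\le C2^{-m}$ on a fixed neighborhood of $t_0$, for every $m$. Hence $s^*$ vanishes on that neighborhood.

Let $[t_0,t']$ be the largest interval starting at $t_0$ on which $s^*=0$. By (3.7), $t'<T$. Lemma 3.5, applied at $t'$ to the pair $(u^*,0)$, shows that $s^*$ vanishes near $t'$. This contradicts maximality. □

### 3.3. Nearly Stationary Values

We first state the finite dimensional result that we need. It is a form of Yomdin's theorem [20]. To exhibit the dependence on $\epsilon$ we include a proof, based on the curve counting argument of D'Acunto and Kurdyka [7].

**LEMMA 3.7.** *Let $\varphi$ be holomorphic and bounded by $M$ on $\{|x|<4\}\subset\mathbb C^N$, and real at real points. For $0<\epsilon\le1/2$, the set*

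$$S=\{\varphi(x)\mid x\in\mathbb R^N,\ |x|\le1,\ |\nabla\varphi(x)|\le\epsilon\}$$

*can be covered by $C(N,M)|\log\epsilon|^{N+1}$ intervals of length $\epsilon$.*

*Proof.* A Taylor polynomial $P_0$ of degree $K\le C|\log\epsilon|$ approximates $\varphi$ and its gradient to within $\epsilon$ on the unit ball. For $X=(x,x_{N+1})$ put $P(X)=P_0(x)+2\epsilon x_{N+1}$. This polynomial has no critical points. By Sard's theorem, choose $|X_0|\le1$ so that $2X_0$ is a regular value of

$$(X,\mu)\mapsto\epsilon^{-2}\nabla|\nabla P|^2+2X-\mu\nabla P .$$

Its preimage is a smooth curve $\Sigma\subset\mathbb R^{N+2}$.

Any number within $\epsilon$ of $S$ is a value of $P$ at a point with $|X|^2\le2$ and $|\nabla P|^2\le8\epsilon^2$. On that level set of $P$, the function $\epsilon^{-2}|\nabla P|^2+|X-X_0|^2$ therefore attains a minimum below $16$. The minimizer and its Lagrange multiplier lie on the part $\Sigma'$ of $\Sigma$ where $|X|\le5$ and $|\nabla P|\le4\epsilon$.

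Almost every hyperplane $X_i=\text{const}$ meets $\Sigma$ transversally, and so in at most $(2K)^{N+1}$ points by Bézout's theorem. Hence the $\epsilon$-neighborhood of $S$ has measure at most

$$\int_{\Sigma'}|dP|\le4\epsilon\sum_i\int_{\Sigma'}|dX_i|\le40(N+1)(2K)^{N+1}\epsilon .$$

An $\epsilon$-separated subset of $S$ thus has at most $CK^{N+1}$ points, and the lemma follows. □

Fix a stationary point $u^*$ and an interval $J_*=[t_*,T-t_*]$ with $0<t_*<T/2$. Let $\mathcal X$ be the space of complex Lipschitz functions on $[0,T]$ that vanish outside $J_*$, with norm $\|\chi\|=\|\chi'\|_\infty$. For small real $\chi$, the map $\theta(t)=t+\chi(t)$ is a change of time. Define

$$G(\chi,x)=f(x\circ\theta^{-1}),\qquad \Gamma(\chi,x)=\nabla f(x\circ\theta^{-1})\circ\theta .$$

**LEMMA 3.8.** *The maps $G$, $\Gamma$, $a\circ\theta$, and $b\circ\theta$ extend to bounded holomorphic maps, with values in $\mathbb C$ or $L^\infty$, on a complex ball about $(0,u^*)$ in $\mathcal X\times L^\infty$.*

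*Proof.* The functions $a,b,h,e$ are holomorphic near $J_*$, and $\theta$ is the identity elsewhere. Their compositions with $\theta$ are therefore holomorphic in $\chi$.

The pair $(y\circ\theta,d\circ\theta)$ solves (3.2) with control $x$, data $h\circ\theta$ and $e\circ\theta$, and kernels

$$\kappa(\pm(\theta(t)-\theta(\tau)))\,\theta'(\tau),\qquad \kappa(2T-\theta(t)-\theta(\tau))\,\theta'(\tau).$$

If $\|\chi\|<1/2$, the real part of each argument lies between $1/2$ and $3/2$ times its value at $\chi=0$. By (3.1), the kernels are holomorphic in $\chi$ with the integrable majorant $C|t-\tau|^{-1/2}$. The operators are thus holomorphic in $\chi$ with values in $\mathcal L(L^\infty)$.

At $(0,u^*)$ the derivative of the system with respect to $(y,d)$ is triangular, with invertible diagonal entries $I-Vg'(y)$ and $I-V^*g'(y)$. The implicit function theorem gives a holomorphic solution. It is real for real data, and so agrees with the true solution. This extends $\Gamma=\alpha x+d\circ\theta$, and a change of variables in (3.3) extends $G$. □

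**THEOREM 3.9.** *Let Assumption 3.1 hold, and let $u^*$ be a stationary point satisfying (3.7). There are $\delta,C,\nu>0$ such that, for $0<\epsilon\le1/2$, the set*

$$\{f(u)\mid u\in\mathcal U,\ \|u-u^*\|_2<\delta,\ \sigma(u)\le\epsilon\}$$

*can be covered by $C|\log\epsilon|^\nu$ intervals of length $\epsilon$.*

*Proof.* Take $m$ and $t_*$ from Theorem 3.6. We fix a small $\delta$ at the end of step 3, and until then $C$ does not depend on $\delta$. Since $f$ is bounded on $\mathcal U$, we may assume that $\epsilon\le\delta$.

*Step 1. Separating the junction points.* Let $u$ be as in the statement, and let $(v,q)$ be the tilted pair from Lemma 3.3. Then $\|v-u^*\|_\infty\le C\delta$. The junction points $t_1<\dots<t_l$, $l\le m$, cut $[0,T]$ into arcs of three types. On a lower arc $v=a$, on an upper arc $v=b$, and on a free arc $\nabla f(v)=\alpha q$.

Move $t_i$ to $\tilde t_i=t_i+i\epsilon$ and keep the types. Define $\tilde v$ to be $a$, $b$, or $v$ on the moved lower, upper, or free arcs. A point of a moved arc either belongs to the original arc or lies in $J_*$ within $m\epsilon$ of it. Lemmas 3.1 and 3.3 therefore give

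$$\|\tilde v-v\|_\infty\le C\epsilon,\qquad |f(\tilde v)-f(u)|\le C\epsilon,\qquad |\nabla f(\tilde v)|\le C\epsilon\ \text{ on the moved free arcs}. \tag{3.13}$$

*Step 2. Classes.* The points $\tilde t_i$ cut $J_*$ into $l+1$ pieces with lengths in $[\epsilon,T]$. Put two controls $\tilde v$ in the same class if they have the same $l$ and the same types, and if corresponding lengths lie in the same interval $[(1+\delta)^j,(1+\delta)^{j+1})$, $j\in\mathbb Z$. There are at most $C(\delta)|\log\epsilon|^{m+1}$ classes.

Fix a class and a reference member, and let $I$ be the union of its free arcs. No constant below depends on the class. Let $\mathcal X_0\subset\mathcal X$ consist of the functions that are linear on each piece of the reference member. This space has dimension $l$. We give it the Euclidean norm of the vector of slopes, which agrees with $\|\chi'\|_\infty$ up to a factor $\sqrt{m+1}$.

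For $\chi\in\mathcal X_0$ and $\eta\in L^\infty(I)$, define

$$x(\chi,\eta)=\begin{cases}u^*+\eta&\text{on }I,\\ a\circ\theta&\text{on the lower reference arcs},\\ b\circ\theta&\text{on the upper reference arcs},\end{cases}\qquad \hat G(\chi,\eta)=G(\chi,x(\chi,\eta)).$$

The reference member is within $C\delta$ of $u^*$, so

$$\|x(\chi,\eta)-u^*\|_\infty\le C(\delta+\|\chi\|+\|\eta\|_\infty). \tag{3.14}$$

For any member $\tilde v$, let $\theta$ map each reference piece linearly onto the corresponding piece of $\tilde v$. Then $\tilde v\circ\theta=x(\chi,\eta)$ with $\eta=\mathcal P_I(v\circ\theta-u^*)$, and

$$f(\tilde v)=\hat G(\chi,\eta),\qquad \|\chi\|+\|\eta\|_\infty\le C\delta. \tag{3.15}$$

The bound on $\chi$ involves only ratios of lengths, so it holds however short the pieces are.

*Step 3. Reduction to finitely many variables.* For $\xi$ in the complexification of $\Pi_n$, with the $L^2$ norm, put

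$$\Psi(\eta;\chi,\xi)=\mathcal P_I\bigl[\Gamma(\chi,x(\chi,\eta))+\gamma(Q\eta-\xi)\bigr],\qquad B=\mathcal P_I(\nabla^2f(u^*)+\gamma Q)\mathcal P_I .$$

By Lemma 3.1, $\|B^{-1}\|\le2/\alpha$ on $L^2(I)$. Also, $B$ is $\alpha$ times the identity plus an operator bounded from $L^2$ to $L^4$ and from $L^4$ to $L^\infty$. Hence $\|B^{-1}\|\le C$ on $L^\infty(I)$.

By (3.13), $|\nabla f(u^*)|\le C\delta$ on $I$. Lemma 3.8, (3.14), and Cauchy's estimates then give

$$\|\partial_\eta\Psi-B\|\le C(\delta+\|\chi\|+\|\eta\|_\infty),\qquad \|\Psi(0;\chi,\xi)\|_\infty\le C(\delta+\|\chi\|+\|\xi\|).$$

Choose $r_1>0$ so that, for $\delta,\|\chi\|,\|\eta\|_\infty\le2r_1$, Lemma 3.8 applies and $\eta\mapsto\eta-B^{-1}\Psi$ has Lipschitz constant at most $1/2$. Then choose $r_2\le r_1$ so that this map takes the ball $\|\eta\|_\infty\le r_1$ into itself whenever $\delta\le r_2$ and $|(\chi,\xi)|<r_2$.

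Its fixed point $\hat\eta(\chi,\xi)$ is holomorphic, is real for real arguments, and satisfies

$$\|\eta-\hat\eta(\chi,\xi)\|_\infty\le C\|\Psi(\eta;\chi,\xi)\|_\infty\qquad(\|\eta\|_\infty\le r_1). \tag{3.16}$$

Thus

$$\varphi(\chi,\xi)=\hat G(\chi,\hat\eta(\chi,\xi))$$

is holomorphic and bounded by $C$ on a ball of radius $r_2$ in at most $m+n$ variables. Using (3.15), fix $\delta\le r_2$ so that every member has $\|\eta\|_\infty\le r_1$ and $|(\chi,Q\eta)|\le r_2/4$.

*Step 4. Members are nearly critical for $\varphi$.* Let $(\chi,\eta)$ represent a member $\tilde v$. We claim that

$$\|D\hat G(\chi,\eta)\|\le C\epsilon. \tag{3.17}$$

A variation of $\eta$ changes the control only on the free arcs, so (3.13) bounds that partial derivative.

For a real unit vector $\dot\chi\in\mathcal X_0$, write $\hat G(\chi+\lambda\dot\chi,\eta)=f(v_\lambda)$. The arcs of $v_\lambda$ are those of $\tilde v$ with endpoints moved by $O(|\lambda|)$. On its lower and upper arcs $v_\lambda$ equals $a$ and $b$. On its free arcs it equals $v\circ\theta\circ(\theta+\lambda\dot\chi)^{-1}$.

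Since $v$, $a$, $b$ are Lipschitz on $J_*$, we have $|v_\lambda-\tilde v|\le C(\epsilon+|\lambda|)$ everywhere. Outside a set of measure $O(|\lambda|)$, this difference is zero on the lower and upper arcs of $\tilde v$, and $O(|\lambda|)$ on its free arcs. By (3.13),

$$|f(v_\lambda)-f(\tilde v)|\le|(\nabla f(\tilde v),v_\lambda-\tilde v)|+C\|v_\lambda-\tilde v\|_2^2\le C|\lambda|(\epsilon+|\lambda|).$$

This proves (3.17).

Now take $\xi=Q\eta$. By (3.13), $\|\Psi(\eta;\chi,\xi)\|_\infty\le C\epsilon$, so (3.16) gives $\|\eta-\hat\eta(\chi,\xi)\|_\infty\le C\epsilon$. Cauchy's estimates bound $D\hat\eta$ and $D^2\hat G$ at the points concerned. With (3.13), (3.15), and (3.17) we conclude that

$$|\nabla\varphi(\chi,\xi)|\le C\epsilon,\qquad |\varphi(\chi,\xi)-f(u)|\le C\epsilon .$$

After rescaling, Lemma 3.7 covers the values $f(u)$ arising from one class by $C|\log\epsilon|^{m+n+1}$ intervals of length $\epsilon$. Summing over the classes proves the theorem with $\nu=2m+n+2$. □

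### 3.4. The Global Rate

We can now prove the main result.

**THEOREM 3.10.** *Let Assumption 3.1 hold, and let $\{u_k\}\subset\mathcal U$ satisfy (3.5) with $\beta>1$. Suppose that every $L^2$ cluster point satisfies (3.7). Then there are $C$ and $\nu$ such that*

$$\mathcal N(\epsilon)\le C\epsilon^{1-\beta}|\log\epsilon|^\nu\qquad(0<\epsilon\le1/2). \tag{3.18}$$

*The same bound holds for the number of $k$ with $\|F(\mathcal K^2(u_k))\|_\infty>\epsilon$. In particular, under these hypotheses:*

1. *For `trmin`, $\mathcal N(\epsilon)\le C\epsilon^{-1}|\log\epsilon|^\nu$, and $\sum_k\sigma(u_k)^r<\infty$ for every $r>1$. An iterate with $\sigma\le\epsilon$ is found after $O(\epsilon^{-1}|\log\epsilon|^{\nu+1})$ parabolic solves.*
2. *For `regmin`, $\mathcal N(\epsilon)\le C\epsilon^{-1/p}|\log\epsilon|^\nu$.*

*If all stationary points satisfy (3.7), then $C$ and $\nu$ in parts 1 and 2 can be chosen independently of $u_0$.*

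*Proof.* The functions $|u-\mathcal K(u)|$ and $|F(u)|$ are comparable pointwise, and $\mathcal K(\mathcal U)$ is relatively compact by Lemma 3.1. So any sequence in $\mathcal U$ along which $\sigma\to0$ is relatively compact in $L^2$, and its cluster points are stationary.

By Theorem 3.2 this applies to $\{u_k\}$. Finitely many of the balls from Theorem 3.9 cover its cluster points, and they contain all but finitely many iterates. Hence there are $C$ and $\nu$ such that, for every $i\ge1$, the set $\{f(u_k)\mid\sigma(u_k)\le2^{-i}\}$ is covered by $Ci^\nu$ intervals of length $2^{-i}$.

By (3.5), the values of $f$ at iterates with $2^{-i-1}<\sigma(u_k)\le2^{-i}$ are separated by at least $c2^{-(i+1)\beta}$. The number of those iterates is therefore at most

$$Ci^\nu2^{i(\beta-1)}. \tag{3.19}$$

Summing over $i$ with $2^{-i}>\epsilon$, and using (3.6) for the iterates with $\sigma>1/2$, gives (3.18).

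For the statement in the sup norm, Lemma 3.1 yields

$$\|F(\mathcal K^2u)\|_\infty\le C\|\mathcal K^2u-\mathcal K^3u\|_\infty\le C\|\mathcal Ku-\mathcal K^2u\|_4\le C\|u-\mathcal Ku\|_2\le C\sigma(u).$$

The iteration bounds in parts 1 and 2 follow from Theorem 3.2, and summability follows from (3.19).

It remains to count the solves in `trmin`. While $\sigma>\epsilon$, the proof of Theorem 3.2 shows that the radius is reduced only from values above $\lambda_0\epsilon$. Each iteration thus has $O(|\log\epsilon|)$ trials. A trial needs one state solve and at most $kmax+1$ Hessian–vector products, each costing two linear solves. The gradient and step 4 need a bounded number of further solves.

Finally, suppose that all stationary points satisfy (3.7). They form a compact set, which finitely many balls from Theorem 3.9 cover. By the first paragraph these balls contain $\{u\in\mathcal U\mid\sigma(u)\le\epsilon_0\}$ for some $\epsilon_0>0$. Using (3.6) for $\sigma>\epsilon_0$ makes all constants independent of $u_0$. □

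## 4. Examples

The first example shows how degenerate a point covered by Theorem 3.9 can be. For an integer $j\ge1$ take

$$y_0=0,\quad z=\alpha,\quad g(y)=-1+\lambda(1-\cos y),\quad a=0,\quad b(t)=1+(t-T/2)^{2j}.$$

The control $u^*=1$ has $y=0$ and $d=-\alpha$. It is stationary and satisfies (3.7). Its Hessian is $\alpha I+H-\alpha\lambda V^*V$, which is singular when

$$\frac1\lambda=\max_{v\ne0}\frac{\alpha\|Vv\|_2^2}{(v,(\alpha I+H)v)}$$

and indefinite for larger $\lambda$. In addition, $\mathcal K_0(u^*)$ touches $b$ to order $2j$. So neither second order sufficiency nor transversality holds.

The second example shows that the power of $\epsilon$ in (3.18) is optimal for sequences satisfying (3.5). Let $u^*$ be any stationary point with (3.7) and $\nabla f(u^*)\ne0$. Put

$$u_k=u^*+\lambda_k\Bigl(\frac{a+b}2-u^*\Bigr),\qquad \lambda_k=(k+k_0)^{-1/(\beta-1)},$$

with $k_0$ large. The derivative of $f$ along this segment is positive at $u^*$, so $f(u_k)-f(u_{k+1})$ is comparable to $\lambda_k-\lambda_{k+1}$, and hence to $\lambda_k^\beta$. On a compact interval where $\nabla f(u^*)\ne0$ we have $F(u_k)=u_k-u^*$, so $\sigma(u_k)$ is comparable to $\lambda_k$. Thus (3.5) holds, and $\mathcal N(\epsilon)\ge c\,\epsilon^{1-\beta}$ for small $\epsilon$.

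We do not claim that `trmin` itself attains this bound. Our results concern the undiscretized problem, give no explicit value of $\nu$, and do not assert convergence of the whole sequence. Without Assumption 3.1 or (3.7), the bound we prove is (3.6).

## REFERENCES

[1] S. B. ANGENENT, *Nonlinear analytic semiflows*, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990), pp. 91–107.

[2] R. J. BARALDI AND D. P. KOURI, *A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations*, Math. Program., 201 (2023), pp. 559–598.

[3] T. CARLEMAN, *Sur un problème d'unicité pour les systèmes d'équations aux dérivées partielles à deux variables indépendantes*, Ark. Mat. Astr. Fys., 26B (1939), no. 17.

[4] Y. CARMON, J. C. DUCHI, O. HINDER, AND A. SIDFORD, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[5] C. CARTIS, N. I. M. GOULD, AND P. L. TOINT, *Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints*, SIAM J. Optim., 30 (2020), pp. 513–541.

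[6] C. CHRISTOF, *A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation*, arXiv:2506.12768, 2025.

[7] D. D'ACUNTO AND K. KURDYKA, *Bounding the length of gradient trajectories*, Ann. Polon. Math., 127 (2021), pp. 13–50.

[8] S. GARREIS AND M. ULBRICH, *An inexact trust-region algorithm for constrained problems in Hilbert space and its application to the adaptive solution of optimal control problems with PDEs*, preprint, 2019; arXiv:2612.16978.

[9] S. GRATTON, C.-K. SIM, AND P. L. TOINT, *Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$*, arXiv:2408.09124, 2024.

[10] C. JOSZ, *Global convergence of the gradient method for functions definable in o-minimal structures*, arXiv:2303.03534, 2023.

[11] C. T. KELLEY AND E. W. SACHS, *A trust region method for parabolic boundary control problems*, SIAM J. Optim., 9 (1999), pp. 1064–1081. We refer to the version of April 20, 1997.

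[12] H. MAURER, C. BÜSKENS, J.-H. R. KIM, AND C. Y. KAYA, *Optimization methods for the verification of second order sufficient conditions for bang-bang controls*, Optimal Control Appl. Methods, 26 (2005), pp. 129–156.

[13] Y. NESTEROV AND B. T. POLYAK, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[14] S. G. SAMKO, A. A. KILBAS, AND O. I. MARICHEV, *Fractional Integrals and Derivatives: Theory and Applications*, Gordon and Breach, 1993.

[15] A. SCAGLIOTTI, *A gradient flow equation for optimal control problems with end-point cost*, arXiv:2107.00556, 2021.

[16] L. SIMON, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math., 118 (1983), pp. 525–571.

[17] T. STEIHAUG, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

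[18] P. L. TOINT, *Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space*, IMA J. Numer. Anal., 8 (1988), pp. 231–252.

[19] F. TRÖLTZSCH AND D. WACHSMUTH, *On the switching behavior of sparse optimal controls for the one-dimensional heat equation*, arXiv:1705.03191, 2017.

[20] Y. YOMDIN, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.
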